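# Universal Priors for Imitation-regularized Optimal Transport on Networks: Provable Robustness and the Limits of Time-invariant Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport networks are exposed to disasters that raise the cost of individual links. Imitation-regularized optimal transport (I-OT) and Schrödinger bridges address this risk through a prior distribution on paths. In this study, we ask whether one prior can be nearly optimally robust for all supplies and demands. For every undirected network with $n$ nodes and bounded degree, we construct a time-varying Markov prior whose I-OT plan has a worst-case cost increase within a factor $O(\log^5 n)$ of the optimum, for all marginals with disjoint supports. With one step of memory, the factor is $O(\log^2 n\log\log n)$ on every undirected network and for all marginals. In contrast, on a planar network of maximum degree four, every time-invariant prior loses a factor $\Omega(n)$, whatever the horizon and regularization weight. This includes the Ruelle–Bowen walk, and a fixed spanning tree matches the bound.

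## I. Introduction

A logistics plan that concentrates its shipments on one road or bridge can be ruined by a single disaster. Entropy regularization [1] spreads transport over many paths, and Chen et al. [2] proposed the Schrödinger bridge with the Ruelle–Bowen (RB) prior as a source of robust plans. Oishi et al. [3] introduced I-OT, in which a time-invariant Markov prior expresses knowledge of the risks. They proved that I-OT exactly solves a robust problem whose uncertainty set is defined through the prior. However, this does not show how to choose a prior against a given set of link disruptions, or how the resulting plan compares with the most robust one.

When the demand is known, exponential path weights can be tuned to an optimal traffic pattern [4], and congestion penalties can be added to a bridge [5]. Prior knowledge of a network, however, should remain useful when supply and demand change. This study therefore seeks a *universal* prior, which depends only on the network and its vulnerabilities. We compare the worst-case cost increase of the I-OT plan with the smallest one possible for the same marginals. Table I summarizes the results.

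**Table I.** Worst-case ratio of the best prior on networks of degree at most a fixed $\Delta\ge4$. The last row holds for any degree.

| Prior | Disjoint supports | Arbitrary marginals |
|---|---|---|
| Time-invariant Markov | $\Theta(n)$ | $\Theta(n)$ |
| Time-varying Markov | $O(\log^5 n)$ | $\Theta(n)$ |
| Time-varying, second-order | $O(\log^2 n\log\log n)$ | $O(\log^2 n\log\log n)$ |

The closest earlier results concern oblivious routing [6]–[8], and we use the hierarchies of [6], [7]. Recently, Goranci et al. [9] showed that a single electrical routing has the optimal ratio $O(\log n)$. These results do not cover I-OT, for three reasons:

- I-OT itself decides which supplier serves which customer.
- A Markov prior cannot distinguish goods waiting at a node from goods passing through it.
- Every traversal of a link is charged, whereas an electrical flow records only the net traversals of a random walk.

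Our mixing procedure adapts the cut-matching game [10], which Czerner and Räcke [11] combined with hierarchies for packets that carry headers. We show that it also works without memory.

Section II recalls I-OT and hierarchical routing. Section III formulates universality and treats second-order priors, and Section IV constructs the Markov prior. Section V proves the lower bounds on a logistics network, and Section VI concludes.

## II. Preliminary: I-OT and hierarchical routing over networks

### A. Imitation-regularized optimal transport

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n\ge3$ nodes, $m$ links, and maximum degree $\Delta$. A *path* is a sequence $x=(x_0,\dots,x_T)$ whose consecutive nodes are adjacent or equal. Equality represents storage. The nominal cost is $C(x)=\sum_t c(x_t,x_{t+1})$. A *plan* is a probability distribution $P$ on paths with prescribed initial and terminal marginals $\nu_0,\nu_T$. Given a distribution $Q$ and $\alpha>0$, I-OT [3] minimizes over plans

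$$\sum_x C(x)P(x)+\alpha D_{\rm KL}(P\|Q)=\alpha D_{\rm KL}(P\|\mathfrak M),\qquad \mathfrak M:=Qe^{-C/\alpha}. \tag{1}$$

Let $K(s,d)$ be the total $\mathfrak M$-weight of the paths from $s$ to $d$. If $K>0$, the unique solution has the form [2]

$$P(x)=\hat\varphi(x_0)\,\mathfrak M(x)\,\varphi(x_T). \tag{2}$$

Thus, its endpoints have the law $\pi(s,d)=\hat\varphi(s)K(s,d)\varphi(d)$ and are joined by the bridge $\mathfrak M(\cdot\mid x_0=s,x_T=d)$. For point masses at $s$ and $d$, the problem is feasible exactly when $K(s,d)>0$, and its solution is this bridge.

Up to a factor depending on $x_0$, we consider three classes with nonnegative weights:

- *time-invariant Markov:* $\mathfrak M(x)=\prod_t M(x_t,x_{t+1})$;
- *time-varying Markov:* $\mathfrak M(x)=\prod_t M_t(x_t,x_{t+1})$;
- *second-order:* the factor $M_t$ may also depend on $x_{t-1}$.

The first class contains the priors of [3], the RB walk, and maximum entropy OT. Multiplication by $e^{\pm C/\alpha}$ preserves each class. Positive factors depending on one endpoint do not change the solution. Up to such factors, the weights can be made stochastic by backward normalization or, for irreducible $M$, by its Perron vector. Hence, for any $c$ and $\alpha$, designing $Q$ is equivalent to designing $\mathfrak M$, which we also call the prior.

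### B. Hierarchical routing

Give each link a capacity $u_e>0$, and let $u(\partial S)$ be the total capacity of the links leaving $S\subset\mathcal V$. A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_L=\{\mathcal V\}$, each refining the next. The members of $\mathcal P_j$ are the *clusters* of level $j$. Let $\ell(s,d)$ be the lowest level at which $s$ and $d$ share a cluster. Then

$$\ell(s,d)\le\max\{\ell(s,v),\ell(v,d)\}. \tag{3}$$

We use two known results. In both, $\mathcal P_0$ consists of singletons.

**Proposition 1** ([7]). There are a hierarchy, distributions $p_{sd}$ on simple $s$–$d$ routes, and $q=O(\log^2n\log\log n)$ with the following property. If a matrix $\pi\ge0$ satisfies $\pi(S,S^c)+\pi(S^c,S)\le u(\partial S)$ for all clusters $S$, then sending $\pi(s,d)$ according to $p_{sd}$ puts load at most $qu_e$ on each link $e$. □

**Proposition 2** ([6]; see also [11, Sec. 2.1]). There are a hierarchy with $L=O(\log n)$ and $\mathcal P_{L-1}\ne\{\mathcal V\}$, and a number $1\le\kappa=O(\log^2n)$, with the following property. For a cluster $S$ of level $j\ge1$ and $v\in S$, let $w_S(v)$ be the total capacity of the links from $v$ to nodes outside its cluster of level $j-1$. Then the demands $w_S(v)w_S(v')/w_S(S)$, for $v,v'\in S$, can be routed simultaneously inside $S$ with loads at most $\kappa u_e$. □

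## III. Universal priors

### A. Formulation of universality

A disaster on link $e$ raises its unit cost by the *vulnerability* $r_e>0$. Any one link may be hit, or the damage may be divided among several links:

$$\mathcal C_{\rm real}:=\Big\{C+\sum_e\xi_er_eN_e:\ \xi\ge0,\ \sum_e\xi_e\le1\Big\},$$

where $N_e(x)$ counts the traversals of $e$ in both directions. With the load $f_P(e):=\sum_xP(x)N_e(x)$, we have

$$\max_{\tilde C\in\mathcal C_{\rm real}}\sum_x\tilde C(x)P(x)=\sum_xC(x)P(x)+\mathcal R(P),\qquad \mathcal R(P):=\max_e r_ef_P(e).$$

We call $\mathcal R(P)$ the *exposure*. Let $\mathcal R^*$ be its infimum over plans of any horizon with the given marginals. Throughout, $u_e:=1/r_e$. Conservation of mass gives

$$|\nu_0(S)-\nu_T(S)|\le\mathcal R^*u(\partial S)\qquad(S\subset\mathcal V). \tag{4}$$

**Problem 1** (Universal prior). Given $\mathcal G$, $r$, and a family of pairs of marginals, find one prior such that, for every pair in the family, (1) is feasible and its solution satisfies

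$$\mathcal R(P)\le\rho\,\mathcal R^*+\delta. \tag{5}$$

A class of priors *attains the ratio* $\rho$ if it contains such a prior for every $\delta>0$. □

The slack $\delta$ is included because $\mathcal R^*$ can vanish. Marginals with disjoint supports, as in the logistics example of [3], are called *separated*. For these, $\mathcal R^*\ge1/u(\mathcal E)$, so the slack can be absorbed into $\rho$.

**Remark 1.** With a single destination, I-OT is an oblivious routing. Therefore, some undirected networks require $\rho=\Omega(\log n)$ for every prior [12], and some directed networks require $\rho=\Omega(\sqrt n)$ [13]. □

**Remark 2.** The nominal cost cannot be added to both sides of (5) without a polynomial loss, much as congestion and length conflict in oblivious routing [14]. Join each of $s_1,\dots,s_k$ to $d$ with cost $0$ and vulnerability $1$, and to a node $o$ with cost $k^{-1/2}$ and vulnerability $1/k$. Join $o$ to $d$ with cost $0$ and vulnerability $1/k$, and let storage be free.

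If some bridge from $s_i$ to $d$ uses the link $s_id$ with probability at least $1/2$, then supply at $s_i$ alone has worst-case total cost at least $1/2$, against an optimum of at most $2k^{-1/2}$. Otherwise, uniform supply costs at least $k^{-1/2}/2$, against at most $1/k$. □

### B. Relation to hierarchical routing

A suitable kernel $K$ prevents I-OT from shipping both into and out of a cluster.

**Lemma 1.** Suppose that $\frac12\varepsilon^{\ell(s,d)}\le K(s,d)\le2\varepsilon^{\ell(s,d)}$ for some hierarchy and $0<\varepsilon\le1$. Then, for all marginals and every cluster $S$,

$$\pi(S,S^c)+\pi(S^c,S)\le|\nu_0(S)-\nu_T(S)|+8\sqrt\varepsilon.$$

*Proof.* Let $S$ have level $j$, and take $s,d'\in S$ and $s',d\notin S$. Both $\ell(s,d)$ and $\ell(s',d')$ exceed $j$, whereas $\ell(s,d')\le j$. By (3), $\ell(s',d)\le\max\{\ell(s,d),\ell(s',d')\}$. Hence

$$\ell(s,d)+\ell(s',d')\ge\ell(s,d')+\ell(s',d)+1.$$

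By (2), $\pi(s,d)\pi(s',d')\le16\varepsilon\,\pi(s,d')\pi(s',d)$. Summing gives $\pi(S,S^c)\pi(S^c,S)\le16\varepsilon$. The smaller factor is thus at most $4\sqrt\varepsilon$, and the two factors differ by $|\nu_0(S)-\nu_T(S)|$. ∎

**Theorem 1.** On every network, second-order priors attain the ratio $q=O(\log^2n\log\log n)$ for arbitrary marginals.

*Proof.* Apply Proposition 1. For each $s\ne d$ and each route $\gamma$ in the support of $p_{sd}$, reserve a separate time window with as many steps as $\gamma$. In this window, a path either stays in place throughout, with weight $1$, or rides the whole of $\gamma$, with weight $\varepsilon^{\ell(s,d)}p_{sd}(\gamma)$. The prior is second-order: after the first step of a window, the test $x_{t-1}=x_t$ identifies which option was taken.

Call a path from $s$ to $d$ *regular* if it takes exactly one ride, or no ride when $s=d$. The regular paths have total weight $\varepsilon^{\ell(s,d)}$. Any other path takes at least two rides. Their levels are positive, and by (3) one of them is at least $\ell(s,d)$. Its weight is therefore at most $\varepsilon^{\ell(s,d)+1}$.

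The number of paths does not depend on $\varepsilon$. Thus, Lemma 1 applies for small $\varepsilon$, and irregular paths have probability $O(\varepsilon)$ in every bridge. Proposition 1 and (4) yield $\mathcal R(P)\le q\mathcal R^*+O(\sqrt\varepsilon)$, where the constant in the last term does not depend on the marginals. ∎

## IV. Provable robustness of Markov priors

Without memory, waiting goods could join any ride passing through their node. We will move them aside when a ride passes. This also loads a link, so only polylogarithmically many rides may pass each node. We first develop a way to share rides.

### A. Mixing without memory

Let $S$ be a cluster from Proposition 2, and let $\mu,\mu'\le4w_S$ be measures of equal mass. Multiply the flow of each pair $(v,v')$ by $(\mu(v)-\mu'(v))/w_S(v)\in[-4,4]$ and add the results. After cycles are canceled, we obtain an acyclic flow from $\mu$ to $\mu'$ inside $S$ with loads at most $4\kappa u_e$.

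A *move* along a link $vv'$ is a step in which mass at $v$ goes to $v'$ with a prescribed probability and all other mass stays. Process the nodes of the flow in topological order, making one move along each outgoing link. Choose the probabilities so that, starting from $\mu$, each link carries exactly its flow. We call this sequence the *sweep from $\mu$ to $\mu'$*. It has at most one move per link.

Shipments that meet during a sweep become indistinguishable, so we cannot prescribe where a particle ends. The next lemma shows that this merging itself produces mixing.

**Lemma 2.** Let $\sigma$ and $\sigma'\le2\sigma$ be probability measures. Consider a sweep from a multiple of $\sigma$ to the same multiple of $\sigma'$, and let a particle start at $X\sim\sigma$ and end at $Y$. For every vector-valued function $h$,

$$\mathbb E|h(X)-h(Y)|^2\le6D,\qquad D:=\mathbb E|h(X)|^2-\mathbb E\big|\mathbb E[h(X)\mid Y]\big|^2.$$

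*Proof.* Let $f(z,v)$ be the probability of moving from $z$ to $v$. The probability of visiting $v$ is

$$\tau(v)=\sigma(v)+\sum_zf(z,v)=\sigma'(v)+\sum_zf(v,z).$$

When $\tau(v)>0$, let $\bar h(v)$ be the mean of $h(X)$ given a visit to $v$. All arrivals at $v$ precede all departures, and departures ignore the past. Hence $\mathbb E[h(X)\mid Y]=\bar h(Y)$ and

$$\tau(v)\bar h(v)=\sigma(v)h(v)+\sum_zf(z,v)\bar h(z).$$

The variance identity for this weighted average gives

$$\sigma(v)|h(v)-\bar h(v)|^2\le\sigma(v)|h(v)|^2+\sum_zf(z,v)|\bar h(z)|^2-\tau(v)|\bar h(v)|^2.$$

The right-hand sides sum to $D$. Since $\sigma'\le2\sigma$, we obtain $\mathbb E|h(Y)-\bar h(Y)|^2\le2D$. Also, $\mathbb E|h(X)-\bar h(Y)|^2=D$. The triangle inequality and $(1+\sqrt2)^2<6$ finish the proof. ∎

**Lemma 3.** For every cluster $S$ of positive level, there are a probability measure $\sigma_S\le2w_S/w_S(S)$ and a sequence of $O(\log^2n)$ sweeps inside $S$ whose overall transition matrix $F_S$ satisfies

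$$\tfrac12\sigma_S\le F_S(v,\cdot)\le\tfrac32\sigma_S\qquad\text{whenever }w_S(v)>0.$$

The first sweep starts from $w_S$, and each later one starts from the target of its predecessor.

*Proof.* Let $W=w_S(S)$ and $U=\{v:w_S(v)\ge W/(2n)\}$. Let $\sigma=\sigma_S$ be $w_S/W$ conditioned on $U$. Then $\sigma\le2w_S/W$, and $\sigma\ge1/(2n)$ on $U$. The first sweep goes from $w_S$ to $W\sigma$, so it remains to mix particles starting in $U$.

We append rounds that preserve $\sigma$. If $F$ is the product of the rounds so far, define

$$h(y):=\Big(\frac{F(v,y)}{\sigma(y)}-1\Big)_{v\in U},\qquad\Phi:=\sum_{y\in U}\sigma(y)|h(y)|^2.$$

The function $h$ has $\sigma$-mean zero, and initially $\Phi\le2n^2$. It suffices to reach $\Phi\le1/(8n)$, because then $|h(y)|\le1/2$ on $U$.

Following [10], project $h$ onto a standard Gaussian vector $g$, and write $z(y)=\langle g,h(y)\rangle$. The variable $\sum_y\sigma(y)z(y)^2$ has mean $\Phi$ and second moment at most $3\Phi^2$. By the Paley–Zygmund inequality, it is at least $\Phi/2$ with probability at least $1/12$. For $\Gamma=2\ln(24n^2)$, the Gaussian tail bound gives

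$$|z(y)-z(y')|^2\le\Gamma|h(y)-h(y')|^2\quad\text{for all }y,y'\in U$$

with probability at least $23/24$. Fix $g$ with both properties.

Let $\zeta$ be a $\sigma$-median of $z$. As $z$ has mean zero, $\sum_y\sigma(y)(z(y)-\zeta)^2\ge\Phi/2$. After a change of sign if necessary, the nodes with $z>\zeta$ contribute at least $\Phi/4$. Let $\sigma'\le2\sigma$ be $\sigma$ conditioned on $\{z\le\zeta\}$. The next round consists of the sweep from $W\sigma$ to $W\sigma'$ and the sweep from $W\sigma'$ to $W\sigma$. Both measures are at most $4w_S$.

Let $X\sim\sigma$, $Y$, and $Y'$ be the successive positions. Since $z(Y)\le\zeta$, we have $\mathbb E|h(X)-h(Y)|^2\ge\Phi/(4\Gamma)$. The updated function is $y\mapsto\mathbb E[h(X)\mid Y'=y]$. By Lemma 2 and Jensen's inequality, the round reduces $\Phi$ by at least $\Phi/(24\Gamma)$. Thus, $O(\log^2n)$ rounds suffice. ∎

### B. Construction of the prior

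**Theorem 2.** Every network has a time-varying Markov prior with horizon $T=O(m\log^4n)$ whose I-OT solution satisfies

$$\mathcal R(P)\le O(\Delta^4\log^5n)\,\mathcal R^*$$

for all separated marginals. The constants are absolute and do not depend on the vulnerabilities.

*Proof.* **Step 1: Places to wait.** Let $\omega(v)$ be the largest capacity of a link at $v$. Call a link $vv'$ *strong* if $2\Delta u_{vv'}\ge\max\{\omega(v),\omega(v')\}$. Choose a maximal matching of strong links, and call its links *yards*.

Each node $v$ outside the yards takes as its parent a neighbor joined to it with capacity $\omega(v)$. If the parent $v'$ is also outside the yards, their link is not strong, so $\omega(v')>2\Delta\omega(v)$. Following parents therefore leads to a yard $y(v)$. For an end $v$ of a yard, $y(v)$ is that yard.

By induction, $\omega$ sums to at most $2\omega(v)$ over a non-yard node $v$ and its descendants. Consequently, it sums to at most $8\Delta^2u_e$ over the nodes assigned to a yard $e$. For separated marginals, (4) gives $\nu_0(v)+\nu_T(v)\le\Delta\omega(v)\mathcal R^*$. Thus, when $\nu_0+\nu_T$ is sent to the yards along parent links,

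$$\text{a parent link }e\text{ carries at most }2\Delta\mathcal R^*u_e,\qquad\text{a yard }e\text{ holds at most }8\Delta^3\mathcal R^*u_e. \tag{6}$$

Contract each yard to a node to obtain $\mathcal G'$. A yard $e$ has at most $2\Delta$ incident links in $\mathcal G'$, of total capacity at most $4\Delta^2u_e$. Apply Proposition 2 and Lemma 3 to $\mathcal G'$, with parallel links sharing flow in proportion to capacity.

**Step 2: Services on $\mathcal G'$.** For $1\le j\le L$, *phase $j$* performs the following in each cluster $S$ of level $j$.

1. If $j\ge2$, then inside each cluster $S'\subset S$ of level $j-1$, it runs the sweep from $u(\partial S')\sigma_{S'}$ to $w_S|_{S'}$. Both measures have mass $u(\partial S')>0$. Both are at most $2w_{S'}$, because $w_S|_{S'}\le w_{S'}$.
2. It runs the sweeps of Lemma 3 for $S$.

Let $A_j$ be the transition matrix of phases $1,\dots,j$. By induction, a particle is in the support of $w_S$ when the second part begins. Hence

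$$\tfrac12\sigma_S\le A_j(v,\cdot)\le\tfrac32\sigma_S\qquad(v\in S\in\mathcal P_j). \tag{7}$$

*Service $j$* first runs phases $1,\dots,j$. It then multiplies the weight at each $z\in S\in\mathcal P_j$ by $1/\sigma_S(z)$, interpreted as zero if $\sigma_S(z)=0$. Finally, it applies the transposes of all the preceding moves in reverse order. Its kernel $B_j(v,v')$ vanishes unless $v,v'$ lie in a common $S\in\mathcal P_j$. In that case,

$$B_j(v,v')=\sum_z\frac{A_j(v,z)A_j(v',z)}{\sigma_S(z)}\in\big[\tfrac12,\tfrac32\big]. \tag{8}$$

Condition the service on its ends $v,v'$. Relative to the stochastic chain started from $v$, an outward half ending at $z$ has density

$$\frac{A_j(v',z)}{\sigma_S(z)B_j(v,v')}\le3. \tag{9}$$

The same bound holds for the return half, read backward from $v'$.

**Step 3: The prior on $\mathcal G$.** At each time, one end of every yard is labeled a *siding* and the other a *track*. All non-yard nodes are tracks, so tracks correspond to the nodes of $\mathcal G'$. A *switch* is a step that exchanges the contents of the two ends of a yard, together with their labels.

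To perform a move, or its transpose, along a link of $\mathcal G'$, first switch any yard at whose siding that link ends. Then apply the move between the two tracks. The labels depend only on time, so these are Markov steps on $\mathcal G$. Mass on sidings remains on sidings.

The prior consists of the following steps.

- *Collection.* Move the mass at each non-yard node to its parent, descendants first. In each yard, move all mass from the track to the siding.
- *Services.* For $j=1,\dots,L$, let mass on each siding either stay, with weight $1$, or enter the track, with weight $\varepsilon^j$. Run service $j$ on the tracks. Then move all mass in each yard to its siding, and multiply the weight at non-yard nodes by zero.
- *Delivery.* Apply the transposes of the collection steps in reverse order, using the current labels.

Each node of $\mathcal G'$ lies in the clusters of $O(\log^3n)$ distinct sweeps. Each sweep is executed, forward or transposed, at most $2L$ times. Therefore, $T=O(m\log^4n)$, and each yard is switched $O(\Delta\log^4n)$ times.

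**Step 4: The coupling.** The kernel $K(s,d)$ is the $(y(s),y(d))$ entry of $\prod_{j=1}^L(I+\varepsilon^jB_j)$, where each $B_j$ is restricted to yards. Pull the hierarchy back to $\mathcal V$ by $y$, and let $\ell=\ell(s,d)$.

Call a path *regular* if it uses only service $\ell$, or no service when $\ell=0$. By (8), the regular paths have total weight in $[\frac12\varepsilon^\ell,\frac32\varepsilon^\ell]$. By (3), the indices of the services used by any other path sum to at least $\ell+1$. Thus, Lemma 1 applies for small $\varepsilon$. Irregular paths contribute $O(\varepsilon)$ to the exposure, uniformly in the marginals. Since $\mathcal R^*\ge1/u(\mathcal E)$, one choice of $\varepsilon$ makes this contribution at most $\mathcal R^*$ for all separated marginals.

Let $S$ be a proper cluster of $\mathcal G'$. A node on the opposite side of $S$ from its yard has a chain of parent links crossing $\partial S$. By (4) and (6),

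$$|\nu_0(y^{-1}S)-\nu_T(y^{-1}S)|\le(1+2\Delta)\mathcal R^*u(\partial S).$$

After decreasing $\varepsilon$, again independently of the marginals, Lemma 1 shows that

$$\text{the }\pi\text{-mass leaving or entering }y^{-1}S\text{ is at most }\theta u(\partial S),\qquad\theta:=(2+2\Delta)\mathcal R^*. \tag{10}$$

**Step 5: Loads of regular paths.** Phase $j$ is used by the pairs with $\ell(s,d)\ge j$. Let $\mu_j(v)$ be the $\pi$-mass of those pairs with $y(s)=v$. By (10), $\mu_j(S')\le\theta u(\partial S')$ for every $S'\in\mathcal P_{j-1}$.

Run the stochastic chain from $\mu_j$. By (7), its mass before each sweep of phase $j$ is at most $\frac32\theta$ times the starting measure for which that sweep was designed. For $j=1$, this follows directly from $\mu_1\le\theta w_S$ on $S$. By (9), the actual outward traffic is at most three times that of this chain. The return traffic is treated symmetrically.

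Hence, summed over all executions of one sweep:

- the load on a link $e$ of $\mathcal G'$ is $O(\theta\kappa)u_e$;
- the traveling mass that occupies a node $v$ of the sweep's cluster is at most its initial mass plus its inflow, and so is $O(\theta\kappa)u(\partial\{v\})$.

Summing over $O(\log^3n)$ sweeps and adding (6), each non-yard link has load $O(\Delta\log^5n)\mathcal R^*u_e$.

A yard $e$ is switched at most $2\Delta$ times per execution of a sweep. Mass on its track therefore contributes

$$O(\log^3n)\cdot2\Delta\cdot O(\theta\kappa)\cdot4\Delta^2u_e=O(\Delta^4\log^5n)\mathcal R^*u_e.$$

All other traversals of $e$ are made by paths with $y(s)=e$ or $y(d)=e$. By (6), these have mass at most $8\Delta^3\mathcal R^*u_e$, and each makes $O(\Delta\log^4n)$ such traversals. This proves the theorem. ∎

**Remark 3.** The steps can be taken one node or link at a time, so that each $M_t$ differs from the identity in $O(1)$ entries. One Sinkhorn iteration then takes $O(m\log^4n)$ arithmetic operations. We do not bound the number of iterations or the time needed to construct the prior. □

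**Remark 4.** The prior can also be kept independent of the nominal cost, as advocated in [3]. Take the normalized weights of Theorem 1 or 2 as $Q$ itself. For every cost and every $\alpha\ge\max C-\min C$, the values of $e^{-C/\alpha}$ differ by a factor of at most $e$. This changes only the constants in Lemma 1 and in the bounds on the bridges. □

## V. Application to logistics across a river

We now show that time variation is necessary, even on a simple road network.

### A. Formulation

Two roads $a_1,\dots,a_k$ and $b_1,\dots,b_k$ follow the banks of a river. The network $\mathcal G_k$ has three types of links:

- Road: the links $a_ia_{i+1}$ and $b_ib_{i+1}$, with vulnerability $1/k$.
- Crossing: the links $a_ib_i$, with vulnerability $1$.
- Access: a link from each road node $v$ to its own warehouse $v'$, with vulnerability $k^{-3}$.

This network is planar, with $n=4k$ and $\Delta\le4$. Let $\mathcal G_k^0$ be the same network without warehouses. A shipment across the river can be divided equally among the crossings, so it has $\mathcal R^*\le1/k$.

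The proofs below show that protecting local shipments forces round trips along the road to have small weight. By the following lemma, some destination then relies mainly on its nearest crossing.

**Lemma 4.** Let $Y_1,\dots,Y_k\ge0$, and let $\beta_{ij}\ge0$ satisfy $\beta_{ij}\beta_{ji}\le1/36$ for $|i-j|=1$. Define

$$Z_j:=\sum_{l\ge1}\ \sum_{i_0,\dots,i_l=j}Y_{i_0}\beta_{i_0i_1}\cdots\beta_{i_{l-1}i_l},$$

where consecutive indices differ by one. Then $Z_j\le Y_j/2$ for some $j$.

*Proof.* The hypothesis lets us choose $\psi_1,\dots,\psi_k>0$ successively so that $\psi_i\beta_{ij}\le\psi_j/6$ whenever $|i-j|=1$. Let $j$ maximize $Y_j/\psi_j$. Each term of length $l$ is at most $6^{-l}Y_j$, and there are at most $2^l$ such terms. Finally, $\sum_{l\ge1}3^{-l}=1/2$. ∎

### B. Results

**Theorem 3.** Let $k\ge360$. For every time-invariant Markov prior on $\mathcal G_k$ and every horizon, there are point masses at distinct nodes for which I-OT is infeasible or

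$$\mathcal R(P)>\frac{n}{160}\,\mathcal R^*.$$

*Proof.* Suppose that every such pair is feasible with ratio at most $k/40$. Then $T\ge k$, and $M(v,v'),M(v',v)>0$ for every road node $v$.

**Step 1: Waiting weights.** Call $\{v,v'\}$ a *block*, and let $N_v$ be the corresponding $2\times2$ submatrix of $M$. It is diagonally similar to a symmetric matrix, and its eigenvalues satisfy $\lambda_v>\eta_v\ge-\lambda_v$. Scale $M$ so that $\max_v\lambda_v=\lambda_p=1$. By symmetry, assume that $p$ is on the $a$-bank.

The weight $g_v(t):=(N_v^t)_{vv}$ is a fixed convex combination of $\lambda_v^t$ and $\eta_v^t$. Thus, $g_v(t)\le g_v(i)$ for even $i\le t$. Taking $i=2\lfloor t/10\rfloor$ gives

$$G_v:=\sum_{t=0}^Tg_v(t)\le10\sum_{i\le T/5,\ i\text{ even}}g_v(i). \tag{11}$$

Moreover, $(N_v^t)_{v'v}=M(v',v)H_v(t)$, where $H_v(t):=(\lambda_v^t-\eta_v^t)/(\lambda_v-\eta_v)$. We claim that

$$H_v(T-l)\ge H_v(T)/2\qquad\text{for even }l\in[0,T/2]. \tag{12}$$

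Write $H_v(t)=\lambda_v^{t-1}(1-z^t)/(1-z)$ with $z=\eta_v/\lambda_v$. If $z^T\le0$, then $z^{T-l}\le z^T$. Otherwise, $1-z^T\le2(1-|z|^{T/2})\le2(1-z^{T-l})$. Since $\lambda_v\le1$, (12) follows.

**Step 2: Local shipments.** The shipment from $v'$ to $v$ has $\mathcal R^*=k^{-3}$. Its bridge therefore puts load at most $1/(40k)$ on each road link and crossing, and at most $k/40$ on $vv'$. In particular, it stays in its block with probability at least $1/2$. The paths that stay have weight $M(v',v)H_v(T)$.

Let $\bar v$ be a road neighbor of $v$. Consider the paths that leave the block once, spend $i$ steps in the block of $\bar v$, return, and spend $j$ further steps in the block of $v$. Their weight is

$$M(v',v)H_v(T-2-i-j)\,M(v,\bar v)g_{\bar v}(i)\,M(\bar v,v)g_v(j).$$

Sum over even $i,j\le T/5$, for which $2+i+j\le T/2$. By (11) and (12), the ratio of this sum to the weight of staying is at least $M(v,\bar v)M(\bar v,v)G_vG_{\bar v}/200$. By the load bound, it is at most $1/(20k)$. Hence

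$$M(v,\bar v)M(\bar v,v)G_vG_{\bar v}\le10/k\le1/36. \tag{13}$$

**Step 3: Excluding oscillation.** Suppose that $\eta_p<-1/2$. The determinant of $N_p$ then gives $M(p,p')M(p',p)>1/2$. Condition the bridge from $p'$ to $p$ on staying in its block. Its expected number of steps $p\to p'$ is

$$M(p,p')M(p',p)\sum_{i=0}^{T-1}\frac{H_p(i)H_p(T-1-i)}{H_p(T)}\ge\frac{\lfloor T/4\rfloor}{8}.$$

Here we kept the odd $i$ with $i+1\le T/2$, for which $H_p(i)\ge1/2$ and (12) applies. Each such step requires a return step, and the conditioning event has probability at least $1/2$. The load on $pp'$ is therefore at least $\lfloor T/4\rfloor/8>k/40$, a contradiction.

Thus, $\eta_p\ge-1/2$. The function $H_p(t)=\sum_{i=0}^{t-1}\eta_p^i$ is either nondecreasing or lies in $[1/2,1]$ for $t\ge1$. In both cases,

$$H_p(t)\le2H_p(t')\qquad(0\le t\le t'). \tag{14}$$

**Step 4: Crossing the river.** Let $Y_i(t)$ be the weight of the $t$-step paths from $p'$ to $b_i$ whose last step between different blocks is $a_i\to b_i$. Splitting at the first exit from the block of $p$ expresses $Y_i(\cdot)$ as the convolution of $H_p$ with a nonnegative sequence. By (14), $Y_i(t)\le2Y_i$ for $t\le T$, where $Y_i:=Y_i(T)$.

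Set $\beta_{ij}=M(b_i,b_j)G_{b_j}$. Classify the paths from $p'$ to $b_j$ by the blocks visited after their last river crossing. Summing over the times spent in those blocks gives

$$K(p',b_j)\le Y_j+2Z_j.$$

By (13) and Lemma 4, some $j$ has $K(p',b_j)\le2Y_j$. This bridge uses $a_jb_j$ with probability at least $1/2$. Hence $\mathcal R(P)\ge1/2\ge(k/2)\mathcal R^*$, a contradiction. ∎

The same lemma shows that separation cannot be dropped from Theorem 2.

**Theorem 4.** For arbitrary marginals on $\mathcal G_k^0$, time-varying Markov priors attain no ratio below $2k/3$.

*Proof.* Suppose that (5) holds with $\delta u(\mathcal E)\le1/20$. Feasibility for point masses gives $K>0$. Let $\nu_0=\nu_T$ be uniform on two adjacent nodes $b_i,b_j$. Then $\mathcal R^*=0$, so nonconstant paths have probability at most $\sum_ef_P(e)\le1/20$. Each of the two constant paths has probability at least $9/20$.

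In particular, $M_t(b_i,b_i)>0$ for all $t$ and $i$. By diagonal rescaling between consecutive steps, which changes $\mathfrak M$ only by an endpoint factor, we may assume $M_t(b_i,b_i)=1$. The paths consisting of one step $b_i\to b_j$ and storage then have total weight $\beta_{ij}:=\sum_tM_t(b_i,b_j)$. By (2),

$$\beta_{ij}\beta_{ji}\le\frac{(1/20)^2}{(9/20)^2}<\frac1{36}.$$

Let $Y_i$ be the weight of the paths from $a_1$ to $b_i$ whose last non-storage step is $a_i\to b_i$. Splitting at the last crossing and ignoring the order of the later step times gives $K(a_1,b_j)\le Y_j+Z_j$. By Lemma 4, some bridge from $a_1$ uses one crossing with probability at least $2/3$. Therefore, $2/3\le\rho/k+\delta$. Let $\delta\to0$. ∎

Both lower bounds are tight for bounded degree.

**Proposition 3.** On every network, time-invariant Markov priors attain the ratio $m$ for arbitrary marginals.

*Proof.* Let $A$ be the adjacency matrix of a spanning tree of maximum capacity. Take $M=I+\varepsilon A$ and $T=n-1$. For a tree link $e$, let $S_e$ be one component of the tree after deleting $e$. Maximality gives $u(\partial S_e)\le mu_e$.

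Every plan on the tree has $f_P(e)\ge|\nu_0(S_e)-\nu_T(S_e)|$. Decomposing the net flow into simple routes gives a plan with equality on all tree links. The divergence in (1) equals $\ln(1/\varepsilon)\sum_ef_P(e)$ minus the entropy of $P$, and this entropy lies in $[0,n\ln n]$. Hence the solution satisfies

$$f_P(e)\le|\nu_0(S_e)-\nu_T(S_e)|+\frac{n\ln n}{\ln(1/\varepsilon)}.$$

Apply (4) and let $\varepsilon\to0$. ∎

## VI. Conclusion

We showed that link vulnerabilities can be encoded in one prior under which I-OT has polylogarithmically optimal exposure as supply and demand change. A time-varying Markov prior suffices for bounded degree and separated marginals, and one step of memory suffices in general. On bounded-degree networks, time-invariant priors have the same worst-case order as a fixed spanning tree.

Three questions remain open. We do not know whether the dependence on $\Delta$ in Theorem 2 can be removed, or whether some prior always attains the ratio $O(\log n)$. Our priors also use long horizons, and it remains to determine the best ratio under a prescribed delivery deadline.
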